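\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\Box$\medskip}
\begin{document}

\title{Necessary and Sufficient Conditions for\\ an Asymptotic Series of Ramanujan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu extended an asymptotic series of Ramanujan to $E\phi(U_x)$, where $U_x$ is a nonnegative convolution family with mean $x$ and a finite moment generating function. We determine exactly which families admit the expansion of order $M$ for all functions in Yu's class: $M+1$ moments and a tail condition are necessary and sufficient. Provided the expectations are finite, we find the exact order of the worst remainder under $M$ moments, and we prove a finite difference form of the series to all orders under a finite mean. For families with all moments and a continuous parameter, we also characterize the functions that admit the expansion of order $M\geq 2$, among those for which $\phi$ and $\phi^{(2M-2)}$ grow at most polynomially. The case $M=1$ is covered under a further condition, which the Poisson, gamma and negative binomial families satisfy.
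\end{abstract}

\section{Ramanujan's Series for Convolution Families}
The main theorem of Yu \cite{Y}, restated with $G$ positive, is as follows.

\begin{theorem}
\label{yu}
Let $\Omega\subset[0,\infty)$ be unbounded, and let $U_x$, $x\in\Omega$, be nonnegative random variables with $Ee^{sU_x}=e^{xg(s)}<\infty$ for $s$ in a fixed neighborhood of zero, where $g'(0)=1$. Let $G$ be a positive function such that, for some $B$ and some $\eta\in(0,1)$, we have $G(y)\leq BG(x)$ whenever $x$ is large and $|y-x|\leq\eta x$. Fix an integer $M\geq1$. If a Borel function $\phi$ on $[0,\infty)$ is bounded in absolute value by a polynomial and satisfies
\begin{equation}
\label{der}
\phi^{(m)}(u)=O\left(G(u)u^{-m}\right),\quad u\to\infty,\quad 1\leq m\leq 2M,
\end{equation}
then, as $x\to\infty$ in $\Omega$,
\begin{equation}
\label{ram}
E\phi(U_x)=\phi(x)+\sum_{n=2}^{2M-2}\sum_{k=\lfloor(n+1)/2\rfloor+1}^n c_{kn}x^{n-k+1}\frac{\phi^{(n)}(x)}{n!}+O\left(G(x)x^{-M}\right),
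\end{equation}
where $c_{kn}$ is the coefficient of $x^{n-k+1}$ in the polynomial $\mu_n(x)=E(U_x-x)^n$.
\end{theorem}

The Poisson case goes back to Entry 10 in Chapter 3 of Ramanujan's second notebook; see Berndt \cite{B}. Theorem \ref{yu} makes one demand on the distribution, an exponential moment, and one on the function, namely (\ref{der}). Neither is necessary. Our aim is to replace each by a condition that is both necessary and sufficient. Section 2 gives the statements and some examples, and Sections 3 and 4 contain the proofs.

The closest later work gives sufficient conditions. For the Poisson family, Zacharovas \cite[Corollary 1.8]{Z} needs a bound on only one derivative. He also allows $G$ to vary faster than any power, an extension that we do not pursue. Volkov \cite{V} treats sample means from natural exponential families, which again have exponential moments. He bounds the remainder by a modulus of continuity, and shows by examples that his smoothness index cannot be lowered in the scale $C^m$. For sums of independent variables, expansions of smooth expectations under finitely many moments are classical on the scale of the central limit theorem; see G\"otze and Hipp \cite{GH}, Barbour \cite{Ba} and Jiao \cite{J}. That enough moments suffice for such sums is therefore not the point here. What we add is the exact condition, a two-sided estimate of the remainder, an expansion that allows infinite variance, and a converse for individual functions.

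A formal calculation shows how many moments to expect. Let $U_n$ be a sum of $n$ independent copies of a variable $Y\geq0$ with mean one, and put
\begin{equation}
\label{D}
D\phi(u)=E\phi(u+Y-1)-\phi(u).
\end{equation}
Then
$$E\phi(U_n)=(I+D)^n\phi(n)=\sum_{j=0}^n\binom nj D^j\phi(n).$$
When $Y$ has finite variance, $D$ acts like a second derivative, so the $j$th term should be of order $G(n)n^{-j}$. To reach accuracy $G(n)n^{-M}$, the longest Taylor expansion is needed in the term $nD\phi(n)$, and there the remainder has order $M+1$. This suggests $M+1$ moments, whereas expanding $\phi(U_n)$ directly, as in \cite{B,Y}, brings in the moment of order $2M$. Binomial expansions of convolution powers go back to Bergstr\"om \cite{Be}, and the operator point of view to Trotter \cite{T}.

\section{Sharp Versions}
By a {\it convolution family} we mean nondegenerate, nonnegative random variables $U_x$, indexed by an unbounded set $\Omega\subset(0,\infty)$, such that
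\begin{equation}
\label{fam}
EU_x=x,\qquad Ee^{sU_x}=e^{xg(s)}\quad{\rm for}\ s\leq0.
\end{equation}
Nothing is assumed for $s>0$. The nondegenerate families of Theorem \ref{yu} qualify, by analytic continuation. So do the partial sums of any nondegenerate, nonnegative i.i.d.\ sequence with finite mean, indexed by their means. Passing to $U_{ax}/a$ for a fixed $a\in\Omega$ and discarding small indices, we assume that $\min\Omega=1$. We write $Y=U_1$ and denote its cumulants, when they exist, by $\kappa_j$. Unless otherwise stated, $x\to\infty$ through $\Omega$.

A {\it weight} is a Borel function $G:[1,\infty)\to(0,\infty)$ such that, for some $B,p>0$,
$$G(y)\leq BG(x)\max(y/x,\,x/y)^p,\quad x,y\geq1.$$
Iterating the hypothesis of Theorem \ref{yu} shows that any $G$ allowed there is, for large $x$, within constant factors of a weight. Fix $x_0\geq1$. Let $\mathcal F_M$ be the Banach space of Borel functions on $[0,\infty)$ whose restriction to $[x_0,\infty)$ is $2M$ times differentiable, and for which
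$$\|\phi\|_M=\sup_{u\leq x_0}|\phi(u)|+\max_{1\leq m\leq2M}\ \sup_{u\geq x_0}\frac{u^m|\phi^{(m)}(u)|}{G(u)}<\infty.$$
As $x_0$ varies, these spaces make up the class of functions in Theorem \ref{yu}.

The constants in Theorem \ref{yu} satisfy the formal identity
\begin{equation}
\label{gen}
\exp\Big(x\sum_{j\geq2}\frac{\kappa_jz^j}{j!}\Big)=1+\sum_{k\geq2}\sum_{n=k}^{2k-2}c_{kn}x^{n-k+1}\frac{z^n}{n!}.
\end{equation}
Here $c_{kn}$ involves only $\kappa_2,\ldots,\kappa_k$. Thus, whenever $EY^M<\infty$, we can use (\ref{gen}) to define
$$S_M\phi(x)=\phi(x)+\sum_{k=2}^M\sum_{n=k}^{2k-2}c_{kn}x^{n-k+1}\frac{\phi^{(n)}(x)}{n!}.$$
This is Berndt's arrangement of the series. It omits the terms of (\ref{ram}) with $k>M$, which are $O(G(x)x^{-M})$ whatever their coefficients. Finally, put
$$\eps_r(x)=x^{-r}E\left[Y^r\min(Y,x)\right],\qquad \tau(x)=x\int_x^\infty G(t)P(Y>t)\frac{\dd t}{t}.$$
If $EY^r<\infty$, then for some $c>0$,
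\begin{equation}
\label{eps}
cx^{-r}\leq\eps_r(x)=o(x^{1-r}),\qquad x^r\eps_r(x)\uparrow EY^{r+1}\leq\infty.
\end{equation}
We shall see that $\tau(1)<\infty$ holds exactly when $E|\phi(U_x)|<\infty$ for all $\phi\in\mathcal F_M$ and $x\in\Omega$.

\begin{theorem}
\label{main}
Let $U_x$ be a convolution family, $G$ a weight, and $M\geq1$.

{\rm (a)} There exist constants $c_{kn}$ such that, for every $\phi\in\mathcal F_M$, the expectations $E\phi(U_x)$, $x\in\Omega$, are finite and satisfy (\ref{ram}), if and only if
\begin{equation}
\label{iff}
EY^{M+1}<\infty\quad{\it and}\quad \tau(x)=O\left(G(x)x^{-M}\right).
\end{equation}
In that case the $c_{kn}$ with $k\leq M$ may be taken from (\ref{gen}), and the others are arbitrary.

{\rm (b)} If $EY^M<\infty$ and $\tau(1)<\infty$, then
\begin{equation}
\label{order}
\sup_{\|\phi\|_M\leq1}\left|E\phi(U_x)-S_M\phi(x)\right|\asymp G(x)\eps_M(x)+\tau(x),
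\end{equation}
that is, the ratio of the two sides lies between two positive constants for large $x$.
\end{theorem}

Condition (\ref{iff}) holds for every weight if $Y$ has all moments, so Theorem \ref{yu} is included. For $G(x)=x^\gamma$ it reduces to
\begin{equation}
\label{power}
EY^{\max(M+1,\,\gamma)}<\infty.
\end{equation}
Indeed, if $\gamma\leq M+1$, then $\tau(x)\leq x^{\gamma-M}EY^{M+1}$. If $\gamma>M+1$, then $\tau$ is finite only when $EY^\gamma<\infty$, and in that case $\tau(x)=O(x)$.

By part (a), Ramanujan's series breaks down at a finite order as soon as some moment is infinite. Its finite difference form does not.

\begin{theorem}
\label{newton}
Let $U_x$ be a convolution family and $G$ a weight with $\tau(1)<\infty$. Define $D$ by (\ref{D}). For every $M\geq1$, uniformly over $\|\phi\|_M\leq1$,
$$E\phi(U_x)=\sum_{j=0}^{M-1}\binom xjD^j\phi(x)+O\left(\eps_1(x)^{M-1}\left[G(x)\eps_1(x)+\tau(x)\right]\right).$$
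\end{theorem}

Each further term improves the bound by the factor $\eps_1(x)$, which tends to zero because the mean is finite. If $G(x)=x^\gamma$ with $\gamma\leq1$, then $\tau\leq G\eps_1$, and the remainder is $O(G\eps_1^M)$ for every convolution family.

We now fix a family with all moments and ask which functions satisfy (\ref{ram}). Put
$$d=2M-2,\qquad \beta=\frac{2M(M-1)\kappa_3}{3\kappa_2^2}.$$
Lemma \ref{scale} below shows that there is a unique formal series
\begin{equation}
\label{Lam}
\Lambda'(x)\sim x^{-\beta}\Big(1+\frac{\lambda_1}{x}+\frac{\lambda_2}{x^2}+\cdots\Big)
\quad{\rm solving}\quad \sum_{n\geq1}\frac{\mu_{n+d}(x)}{(n+d)!}\Lambda^{(n)}(x)=0.
\end{equation}
Let $\Lambda$ be a smooth function on $[0,\infty)$ whose derivative has this asymptotic expansion, with termwise differentiation allowed. For $M=1$ we take $\Lambda(x)=x$.

\begin{theorem}
\label{conv}
Let $U_x$ be a convolution family with all moments finite, $G$ a weight, and $M\geq1$. Let $\phi$ be Borel and bounded in absolute value by a polynomial, and suppose that $\phi^{(2M-2)}(u)$ exists for large $u$ and grows at most polynomially. Consider the condition
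\begin{equation}
\label{omega}
\omega(x):=\inf_{A_0,A_1}\ \sup_{|u-x|\leq\sqrt x}\left|\phi^{(2M-2)}(u)-A_0-A_1\Lambda(u)\right|=O\left(G(x)x^{1-2M}\right),
\end{equation}
where $x\to\infty$ through the reals.

{\rm (a)} Condition (\ref{omega}) implies (\ref{ram}), with the constants given by (\ref{gen}).

{\rm (b)} Suppose $\Omega$ contains a half-line. If $M\geq2$, then (\ref{ram}), with these constants, implies (\ref{omega}). The same is true for $M=1$ if the total variation distance satisfies
\begin{equation}
\label{tv}
d_{TV}(U_x,U_y)\to0\quad{\it whenever}\ x\to\infty\ {\it and}\ (y-x)/\sqrt x\to0.
\end{equation}
\end{theorem}

The criterion involves only the last derivative that occurs in (\ref{ram}). To deduce it from (\ref{der}), choose $A_0,A_1$ to match the value and slope of $\phi^{(2M-2)}$ at $x$. This uses only the cases $m=2M-1$ and $m=2M$ of (\ref{der}).

Neither restriction in (b) can simply be dropped. For the binomial family, (\ref{ram}) does not see changes of $\phi$ away from a discrete set. If $U_x-x/2$ is Poisson with mean $x/2$ and $\phi$ is the indicator of the rationals, then $E\phi(U_x)=\phi(x)$, although $\omega(x)=1/2$ for $M=1$. On the other hand, (\ref{tv}) holds for the Poisson and gamma families, whose Hellinger affinities are $\exp(-(\sqrt x-\sqrt y)^2/2)$ and $\Gamma((x+y)/2)/\sqrt{\Gamma(x)\Gamma(y)}$. It follows for the negative binomial family with real index, which is a gamma mixture of Poisson laws.

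\medskip
{\bf Example 1} Take $\phi(u)=G(u)=\sqrt u$ and $M=3$. By (\ref{power}), every convolution family with a finite fourth moment satisfies
$$E\sqrt{U_x}=\sqrt x\left(1-\frac{\kappa_2}{8x}+\frac{8\kappa_3-15\kappa_2^2}{128x^2}+O(x^{-3})\right).$$
The values $\kappa_2=\kappa_3=1$ give Ramanujan's example \cite{B}. Likewise, $M+1$ moments suffice to expand the inverse moments $E(U_x+a)^{-r}$, $a,r>0$, with relative error $O(x^{-M})$. For the binomial, Poisson and negative binomial cases see \cite{Zn,Y}.

\medskip
{\bf Example 2} Suppose $P(Y>t)\sim bt^{-\alpha}$, where $b>0$ and $M<\alpha<M+1$. Let $r<\alpha$, and take $\phi(u)=G(u)=u^r$ for $u\geq1$, with $\phi(u)=0$ for $u<1$. Both terms on the right of (\ref{order}) have order $x^{r+1-\alpha}$. By (\ref{lead}) below, the remainder is $x^{r+1}E\rho((Y-1)/x)+o(x^{r+1-\alpha})$, where $\rho(t)=(1+t)^r-\sum_{k=0}^M\binom rkt^k$. By dominated convergence, $x^\alpha E\rho((Y-1)/x)$ tends to $b\int_0^\infty\rho'(t)t^{-\alpha}\dd t$. Evaluating this regularized beta integral gives
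$$E\phi(U_x)=S_M\phi(x)-\left(\frac{b\,\Gamma(1-\alpha)\Gamma(\alpha-r)}{\Gamma(-r)}+o(1)\right)x^{r+1-\alpha}.$$
Unless $r$ is a nonnegative integer, this exhibits a power of $x$ that is absent from Ramanujan's series.

\medskip
{\bf Example 3} Consider the Poisson family, with $\phi$ as in Theorem \ref{conv}.
\begin{itemize}
\item Let $M=1$ and let $w$ be any weight. Then
$$e^{-x}\sum_{k=0}^\infty\frac{x^k\phi(k)}{k!}=\phi(x)+O(w(x))$$
if and only if, on each interval $[x-\sqrt x,x+\sqrt x]$, the function $\phi$ is within $O(w(x))$ of some linear function.
\item For $M=2$ we have $\Lambda'(x)\sim x^{-4/3}$. The same sum equals $\phi(x)+x\phi''(x)/2+O(w(x))$ if and only if, on each such interval, $\phi''$ is within $O(w(x)/x)$ of some $A_0+A_1\Lambda$. In particular, $\phi''$ may be nowhere differentiable. Linear functions cannot be used here in place of $A_0+A_1\Lambda$, since $\phi(u)=u^3$ leaves the remainder $x$.
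\end{itemize}

\section{Proof of Theorems \ref{main} and \ref{newton}}
Averaging $G(xt)$ against a smooth density supported in $1\leq t\leq2$ changes $G$ only by bounded factors. We may therefore assume that $G$ is smooth and that $G^{(m)}(x)=O(G(x)x^{-m})$ for all $m$. Until the proof of Theorem \ref{main}(a) we also assume $\tau(1)<\infty$. When their argument is omitted, $G$, $\tau$ and $\eps_r$ are evaluated at $x$.

For $x\in\Omega$ and a parameter $v\geq G+\tau$, define
$$V(y)=1+\frac1v\int_x^{\max(x,|y|)}G(t)\frac{\dd t}{t},\quad y\in\mathbb R.$$
The positive constants $C,c,q$ below do not depend on $x$, $v$ or the function being expanded. We have
\begin{equation}
\label{GV}
G(t)\leq CvV(t),\quad t\geq x.
\end{equation}
For $t\leq2x$ this follows from $G(t)\leq CG(x)$, and for $t>2x$ from $G(t)\leq C\int_{t/2}^tG(s)\dd s/s$. Consequently $V(2y)\leq CV(y)$. Since $V$ increases with $|y|$ and equals one on $[-x,x]$, it follows that
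\begin{equation}
\label{sub}
V(y)\leq C(1+|y|)^q,\qquad V(y_1+\cdots+y_l)\leq Cl^q\max_iV(y_i).
\end{equation}

We identify a finite signed measure $\sigma$ with the operator $\sigma f(y)=\int f(y+z)\sigma({\rm d}z)$, so that products are convolutions. Put
$$\|\sigma\|=\int V\dd|\sigma|,\qquad |f|_m=\max_{0\leq i\leq m}\ \sup_y\frac{x^i|f^{(i)}(y)|}{V(y)}.$$
By (\ref{sub}), $\|\sigma\sigma'\|\leq C\|\sigma\|\|\sigma'\|$ and $|\sigma f|_m\leq C\|\sigma\||f|_m$. Let $T_x$ be the law of $U_x-x$, and write
$$X=Y-1,\qquad T=T_1,\qquad D=T-I,\qquad N_x=\sum_{j<M}\binom xjD^j.$$
For nonintegral $x$, the variable $U_x$ need not be a sum of small independent parts. The first lemma gets around this by localizing the Fourier transform, as in the proof of the Wiener--L\'evy theorem.

\begin{lemma}
\label{frac}
We have $\|T\|\leq C$ and $\|T_x\|\leq C$. Moreover, there is a symmetric probability density $K$ in the Schwartz class, depending only on the law of $Y$, such that for $x\geq M$,
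$$(T_x-N_x)K=\Sigma_xD^M\quad{\it with}\quad\|\Sigma_x\|\leq Cx^M.$$
\end{lemma}
{\bf Proof.} Let $W$ be a sum of $i\leq x$ independent copies of $Y$, and put $b=p+1$. For $t\geq x$ we have the following bound of Fuk--Nagaev type (cf.\ \cite{N}):
$$P(W>t)\leq xP(Y>t/b)+(ex/t)^b.$$
To prove it, replace by zero each summand larger than $a=t/b$. By convexity and Markov's inequality, the resulting sum exceeds $t$ with probability at most $\exp(-st+x(e^{sa}-1)/a)$ for any $s\geq0$, and we take $e^{sa}=t/x$.

Integrate this bound against $G(t)\dd t/t$ over $[x,\infty)$. The second term gives at most $CG$. The first gives at most $CG$ on $[x,bx]$, since $xP(Y>x/b)\leq b$, and at most $C\tau$ on $[bx,\infty)$. As $|W-i|\leq\max(x,W)$, we obtain
\begin{equation}
\label{Ti}
\|T^i\|\leq EV(W)\leq1+C(G+\tau)/v\leq C,\quad 0\leq i\leq x.
\end{equation}

Take a real Schwartz function $h$ with $\hat h=1$ on $[-1,1]$. Let $J$ be the convolution of $D$ with the measure $\delta h(\delta y)\dd y$. Its total variation is at most $E\int|h(y-\delta X)-h(y)|\dd y$, which tends to zero with $\delta$. Fix $\delta>0$ so small that this is at most $1/2$, and that $|Ee^{sX}-1|\leq1/2$ on the half-disc $|s|\leq\delta$, ${\rm Re}\,s\leq0$. Analytic continuation of (\ref{fam}) in the half-disc gives
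\begin{equation}
\label{ft}
\hat T_x=(1+\hat D)^x\quad{\rm on}\ [-\delta,\delta],
\end{equation}
with the principal power. Let $K$ be a symmetric Schwartz probability density with $\hat K$ supported in $[-\delta,\delta]$. Then $D^lK=J^lK$. By (\ref{sub}) and (\ref{Ti}), $\|K\|$ and $\|J\|$ are bounded, and $\|J^l\|\leq Cl^{q+1}2^{1-l}\|J\|$ for $l\geq1$. Hence
\begin{equation}
\label{DK}
\sum_{l\geq0}\|D^lK\|\leq C.
\end{equation}

Write $x=n+\theta$ with $n=\lfloor x\rfloor$, so that $|\binom\theta l|\leq1$. By (\ref{ft}), $T_xK=T^n\sum_l\binom\theta lD^lK$, and therefore $\|T_xK\|\leq C$. Both $T_x$ and $K$ are positive and $V(y+z)\geq cV(y)(1+|z|)^{-q}$, so $\|T_x\|\leq C$.

Finally, multiply the identity
$$(1+z)^n=\sum_{j<M}\binom njz^j+z^M\sum_{i=0}^{n-M}\binom{n-1-i}{M-1}(1+z)^i$$
by the binomial series for $(1+z)^\theta$. The coefficients in the last sum add up to $\binom nM$. Thus, for $|z|<1$,
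$$(1+z)^x=\sum_{j<M}\binom xjz^j+z^M\sum_{l\geq0}\sum_{i=0}^na_{il}(1+z)^iz^l,\qquad \sup_l\sum_i|a_{il}|\leq Cx^M.$$
Set $\Sigma_x=\sum_{l,i}a_{il}T^iD^lK$. The norm bound follows from (\ref{Ti}) and (\ref{DK}), and the required identity follows from (\ref{ft}) on taking Fourier transforms. \done

In particular, $\phi\mapsto E\phi(U_x)$ is a bounded functional on $\mathcal F_M$ for each $x\in\Omega$. When $EY^r<\infty$, put $P_r(z)=\sum_{k=2}^rEX^k\,z^k/k!$ and $D_r=D-P_r(\partial)$, where $\partial$ denotes differentiation. Thus $D_1=D$.

\begin{lemma}
\label{taylor}
If $r\geq1$ and $EY^r<\infty$, then for smooth $f$ and $m\geq0$,
$$|xD_rf|_m\leq C(\eps_r+\tau/v)|f|_{m+r+1},\qquad |(I-K)f|_m\leq Cx^{-2}|f|_{m+2}.$$
\end{lemma}
{\bf Proof.} The operators commute with $\partial$, so we may take $m=0$. Let $|f|_{r+1}=1$. By (\ref{sub}),
$$\Big|f(y+z)-\sum_{k=0}^r\frac{f^{(k)}(y)z^k}{k!}\Big|\leq CV(y)\times
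\begin{cases}(|z|/x)^{r+1},&|z|\leq x,\\ (z/x)^r+V(z)-1,&z>x.\end{cases}$$
Put $z=X$ and take expectations. The first inequality follows, because $x^{-r}E[|X|^r\min(|X|,x)]\leq C\eps_r$ and $EV(X)-1\leq EV(Y)-1=\tau/(xv)$. For the second, integrate
$$|f(y+z)-f(y)-zf'(y)|\leq Cx^{-2}z^2(1+|z|)^qV(y)|f|_2$$
against $K$, which has mean zero. \done

{\bf Proof of Theorem \ref{newton}.} Fix a smooth function $\chi$ with values in $[0,1]$, equal to zero on $(-\infty,-1/2]$ and to one on $[-1/4,\infty)$. For $\|\phi\|_M\leq1$ and large $x$, let
$$f(y)=\chi(y/x)\left[\phi(x+y)-\phi(x)\right],$$
with $f(y)=0$ for $y\leq-x/2$. By (\ref{GV}) and (\ref{sub}), $|f|_{2M}\leq Cv$. Here and in the next proof we may treat $f$ as smooth. Indeed, mollification preserves this bound, and the resulting estimates pass to the limit because they involve only integrals of $f$ and derivatives of order less than $2M$.

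Since $g(s)=s+o(|s|)$ as $s\uparrow0$, Markov's inequality gives
\begin{equation}
\label{low}
P(U_x\leq3x/4)\leq e^{-cx}.
\end{equation}
Hence $E\phi(U_x)=\phi(x)+T_xf(0)+O(e^{-cx})$. Also $f(0)=0$, and $D^jf(0)=D^j\phi(x)$ for $1\leq j\leq x/4$ because $X\geq-1$. Lemma \ref{frac} yields
$$T_x-N_x=\Sigma_x\sum_{i<M}(I-K)^iD^M+(T_x-N_x)(I-K)^M.$$
Apply both sides to $f$ at zero and use Lemma \ref{taylor} $M$ times. The first term is at most $Cv(\eps_1+\tau/v)^M$ in absolute value. The second is at most $Cvx^{-M-1}$, since $\|T_x-N_x\|\leq Cx^{M-1}$. As $\eps_1\geq c/x$ and $v\geq cx^{-p}$, we conclude that, for every $v\geq G+\tau$,
\begin{equation}
\label{key}
E\phi(U_x)=\sum_{j<M}\binom xjD^j\phi(x)+O\left(v(\eps_1+\tau/v)^M\right).
\end{equation}
The choice $v=G+\tau/\eps_1$, which is allowed because $\eps_1\leq1$, proves the theorem. \done

{\bf Proof of Theorem \ref{main}(b).} {\it Upper bound.} For $M=1$ this is Theorem \ref{newton}. Let $M\geq2$ and take $v=G+x^{M-1}\tau$. The error in (\ref{key}) is then $O(vx^{-M})$.

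Say that an operator $A$ has order $L$ if $|Af|_m\leq Cx^{-L}|f|_{m+L}$ for all $m$ and all smooth $f$. Orders add under composition, and $\partial$ has order one. By Lemma \ref{taylor} and (\ref{eps}), $D_r$ has order $r+1$ for $1\leq r\leq M-1$. Let $[P]_L$ denote the part of a polynomial $P$ of degree less than $L$. We claim that, for $j\geq1$ and $0\leq l\leq M-2$,
\begin{equation}
\label{claim}
D^j-[P_M^j]_{2j+l}(\partial)\quad\mbox{has order }2j+l.
\end{equation}
For $j=1$ this operator is $D_{l+1}$. For the induction step, write
$$D^{j+1}=D_{l+1}D^j+\sum_{k=2}^{l+1}\frac{EX^k}{k!}\partial^kD^j.$$
The first term has order $2j+2+l$. In the $k$th summand, apply (\ref{claim}) with $l+2-k$ in place of $l$. Each error again has order $2j+2+l$, and the polynomial parts add up to $[P_M^{j+1}]_{2j+2+l}(\partial)$. This proves the claim.

Use (\ref{claim}) in (\ref{key}) with $l=M-j$, for $2\leq j<M$. At most $2M$ derivatives are required, and we get
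$$E\phi(U_x)=xD_M\phi(x)+\sum_{j<M}\binom xj[P_M^j]_{M+j}(\partial)\phi(x)+O(vx^{-M}).$$
To identify the sum, note the formal identity
$$\sum_{j\geq0}\binom xjP_M(z)^j=\exp\left(x\log(1+P_M(z))\right),$$
in which the logarithm agrees with $\sum_{j=2}^M\kappa_jz^j/j!$ through degree $M$. By (\ref{gen}), the monomials $x^iz^n$ with $n-i<M$ are exactly those of $S_M$. A monomial of the $j$th term has $i\leq j$ and $n\geq2j$, so $n-i<M$ forces $j<M$ and $n<M+j$. Thus all these monomials have been retained. Every other retained monomial has $n\leq2M-2$ and contributes $O(Gx^{-M})$. Hence
\begin{equation}
\label{fine}
E\phi(U_x)-S_M\phi(x)=xD_M\phi(x)+O\left(Gx^{-M}+\tau/x\right),\quad M\geq2.
\end{equation}
Lemma \ref{taylor}, now with $v=G+\tau/\eps_M$, gives $|xD_M\phi(x)|\leq C(G\eps_M+\tau)$. This proves the upper bound.

For every $M\geq1$ we also have, uniformly over $\|\phi\|_{M+1}\leq1$,
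\begin{equation}
\label{lead}
E\phi(U_x)-S_M\phi(x)=xD_M\phi(x)+O(Gx^{-M})+o(G\eps_M+\tau).
\end{equation}
For $M\geq2$ this follows from (\ref{fine}), and for $M=1$ from Theorem \ref{newton} with two terms.

{\it Lower bound.} We use the test functions
$$\psi_x(u)=\chi(u/x-1)e^{-s(u-x)/x},\qquad \varphi_x(u)=\int_0^u\chi(t/x-2)G(t)\frac{\dd t}{t},$$
where $s>0$ is fixed and the integrand is zero for $t\leq3x/2$. Both $G(x)\psi_x$ and $\varphi_x$ remain bounded in $\mathcal F_{M+1}$ as $x\to\infty$. We first show that, for a suitable $s$,
\begin{equation}
\label{test1}
\left|E\psi_x(U_x)-S_M\psi_x(x)\right|\asymp\eps_M.
\end{equation}

Suppose $EY^{M+1}<\infty$. By (\ref{low}) and the Taylor expansion of $g$,
$$E\psi_x(U_x)=\exp\Big(\sum_{j=2}^{M+1}\frac{\kappa_j(-s)^j}{j!\,x^{j-1}}\Big)+o(x^{-M}).$$
By (\ref{gen}), $x^M$ times the difference in (\ref{test1}) tends to $\sum_{n=M+1}^{2M}c_{M+1,n}(-s)^n/n!$. This polynomial has leading coefficient $(\kappa_2/2)^M/M!>0$, and any $s$ that is not a root gives (\ref{test1}).

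Suppose instead that $EY^{M+1}=\infty$, so that $x^{-M}=o(\eps_M)$. Take $s=1$. For $t\geq0$,
$$(-1)^{M+1}\Big(e^{-t}-\sum_{k=0}^M\frac{(-t)^k}{k!}\Big)=\int_0^t\frac{(t-u)^M}{M!}e^{-u}\dd u\geq c\,t^M\min(t,1).$$
Putting $t=X/x$ and treating the event $Y\leq2$ separately, we find $|xD_M\psi_x(x)|\geq c\eps_M-Cx^{-M}$. Now apply (\ref{lead}) and the upper bound with the constant weight $1$, for which $\tau\leq E(Y-x)_+\leq\eps_M$. This gives (\ref{test1}) again.

Next, $\varphi_x$ vanishes near $x$, so $S_M\varphi_x(x)=0$ and
$$xD_M\varphi_x(x)=xE\varphi_x(x+X)\geq x\int_x^\infty\frac{G(t+x-1)}{t+x-1}P(Y>t)\dd t\geq c\tau.$$
By (\ref{lead}), for large $x$,
\begin{equation}
\label{test2}
E\varphi_x(U_x)\geq c\tau-CG\eps_M.
\end{equation}
The supremum in (\ref{order}) is at least $cG\eps_M$ by (\ref{test1}), and at least $c\tau-CG\eps_M$ by (\ref{test2}). Together these give the lower bound. \done

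{\bf Proof of Theorem \ref{main}(a).} Sufficiency follows from part (b) and (\ref{eps}). Conversely, suppose the expansion holds on $\mathcal F_M$ with some constants. The function $\phi(u)=\int_1^{\max(1,u)}G(t)\dd t/t$ lies in $\mathcal F_M$, so $\tau(1)=E\phi(Y)<\infty$. The remainder in (\ref{ram}) is therefore a bounded functional of $\phi$ for each large $x$. By the uniform boundedness principle, applied along an arbitrary sequence $x\to\infty$ in $\Omega$, the expansion is uniform on bounded subsets of $\mathcal F_M$.

Suppose $EY^{M+1}=\infty$, and let $r$ be the largest integer with $EY^r<\infty$, so that $1\leq r\leq M$. Apply the expansion to $G(x)\psi_x$ with $s=1$. Since $\psi_x^{(n)}(x)=(-1/x)^n$, the difference $E\psi_x(U_x)-S_r\psi_x(x)$ is a polynomial in $1/x$ plus $O(x^{-M})$. By (\ref{test1}), with $r$ in place of $M$, it has exact order $\eps_r=o(x^{1-r})$. The polynomial thus has no terms of degree below $r$, and $\eps_r=O(x^{-r})$. This contradicts (\ref{eps}).

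Hence $EY^{M+1}<\infty$. Applied to $\varphi_x$, the expansion reads $E\varphi_x(U_x)=O(Gx^{-M})$, and (\ref{test2}) gives $\tau=O(Gx^{-M})$. \done

\section{Proof of Theorem \ref{conv}}
Since all moments are finite, $U_x$ has cumulants $x\kappa_j$, and $\mu_n(x)/n!$ is the coefficient of $z^n$ in (\ref{gen}). In particular $\mu_n$ has degree at most $\lfloor n/2\rfloor$, and $\mu_d(x)\asymp x^{M-1}$. Moreover $X_x=(U_x-x)/\sqrt x$ converges to the normal law $N(0,\kappa_2)$, together with all its moments.

Call a quantity {\it negligible} if it is $O(x^{-N})$ for every $N$. By (\ref{low}), cutting off $\phi$ on a bounded interval has a negligible effect on $E\phi(U_x)$. We may thus assume that $F=\phi^{(d)}$ exists on $[0,\infty)$ and is bounded in absolute value by a polynomial.

We first rewrite the remainder, using a construction related to the zero bias transformation of Goldstein and Reinert \cite{GR}. Let $W_x$ have the law $t^dP(X_x\in{\rm d}t)/EX_x^d$, which makes sense because $d$ is even. Let $\Theta$ be independent of $W_x$, with density $d(1-t)^{d-1}$ on $(0,1)$; if $d=0$, let $\Theta=1$. Put
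$$\xi_x=\Theta W_x,\qquad Z_x=x+\sqrt x\,\xi_x\geq0.$$
Taylor's formula with integral remainder gives
$$E\phi(U_x)-\sum_{n=0}^d\frac{\mu_n(x)}{n!}\phi^{(n)}(x)=\frac{\mu_d(x)}{d!}\left[EF(Z_x)-F(x)\right].$$
With the weight $w(x)=G(x)x^{1-2M}$, the expansion (\ref{ram}) is therefore equivalent to
\begin{equation}
\label{mean}
EF(Z_x)-F(x)=O(w(x)).
\end{equation}

We record some properties of $Z_x$. First,
\begin{equation}
\label{Zmom}
\frac{E(Z_x-x)^n}{n!}=\frac{d!}{\mu_d(x)}\,\frac{\mu_{n+d}(x)}{(n+d)!},
\end{equation}
so each moment of $\xi_x$ is bounded in $x$. Hence the event $|Z_x-x|>x/4$ contributes a negligible amount to the expectation of any polynomially bounded function of $x$ and $Z_x$. Next, $\xi_x$ converges in law to a symmetric variable $\xi$ that has a density and all moments. Finally, under the hypotheses of part (b),
\begin{equation}
\label{tvZ}
d_{TV}(Z_x,Z_y)\to0\quad{\rm whenever}\ x\to\infty\ {\rm and}\ (y-x)/\sqrt x\to0.
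\end{equation}
For $d=0$ this is (\ref{tv}). For $d\geq2$ and $t>0$, the density of $\xi_x$ at $\pm t$ is $d\,E(\pm X_x-t)_+^{d-1}/EX_x^d$. It converges pointwise to the density of $\xi$, hence in $L^1$ by Scheff\'e's lemma. Then (\ref{tvZ}) follows from the continuity of translations and dilations in $L^1$.

The function $\Lambda$ is an approximate scale function for the transition $x\mapsto Z_x$, in the spirit of Lamperti \cite{L}.

\begin{lemma}
\label{scale}
The formal series in (\ref{Lam}) exists and is unique. A function $\Lambda$ as described after (\ref{Lam}) exists, and $E\Lambda(Z_x)-\Lambda(x)$ is negligible.
\end{lemma}
{\bf Proof.} Substitute $x^s$ for $\Lambda'$ in the sum in (\ref{Lam}). The $n$th term is a combination of powers $x^{s+M-j}$ with integers $j\geq\lceil n/2\rceil$. The top power $x^{s+M-1}$ arises only from $n=1,2$. By (\ref{gen}), its coefficient is
$$\frac{\kappa_3}{6}\frac{(\kappa_2/2)^{M-2}}{(M-2)!}+s\frac{(\kappa_2/2)^M}{M!}=(\beta+s)\frac{(\kappa_2/2)^M}{M!},$$
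where the first term is absent for $M=1$. This vanishes at $s=-\beta$ and not at $s=-\beta-j$ for $j\geq1$. So $\lambda_1,\lambda_2,\ldots$ are determined recursively.

By Borel's lemma there is a smooth function $b$ with Taylor coefficients $1,\lambda_1,\lambda_2,\ldots$ at zero, and we may take $\Lambda'(u)=u^{-\beta}b(1/u)$ for large $u$. Taylor's formula on the event $|Z_x-x|\leq x/4$ gives, for every $N\geq1$,
$$E\Lambda(Z_x)-\Lambda(x)=\sum_{n=1}^{2N-1}\frac{E(Z_x-x)^n}{n!}\Lambda^{(n)}(x)+O(x^{1-\beta-N}).$$
By (\ref{Zmom}) and (\ref{Lam}), the sum is also $O(x^{1-\beta-N})$. \done

For large real $x$, let $L_x=A_0+A_1\Lambda$ attain the infimum in (\ref{omega}). Its coefficients grow at most polynomially in $x$, because $|L_x|\leq2\sup|F|$ on $[x-\sqrt x,x+\sqrt x]$, the supremum being over that interval, and $\Lambda'(u)\sim u^{-\beta}$. Put $\omega^*(x)=\sup_{|y-x|\leq x/2}\omega(y)$.

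\begin{lemma}
\label{chain}
For large $x$ and $|u-x|\leq x/2$,
$$|F(u)-L_x(u)|\leq C\omega^*(x)\left(1+(u-x)^2/x\right).$$
\end{lemma}
{\bf Proof.} Let $N=\lfloor2|u-x|/\sqrt x\rfloor$, and let $y_0=x,y_1,\ldots,y_N$ move from $x$ toward $u$ in steps of length $\sqrt x/2$. Since $\sqrt{y_i}\geq\sqrt x/2$, we have $|F(u)-L_{y_N}(u)|\leq\omega^*(x)$, and $|L_{y_{i+1}}-L_{y_i}|\leq2\omega^*(x)$ at both $y_i$ and $y_{i+1}$. This difference is an affine function of $\Lambda$, and $\Lambda'$ is positive and varies by a bounded factor on $[x/2,3x/2]$. Its absolute value at $u$ is therefore at most $C(N+1)\omega^*(x)$. Summing over $i$ proves the lemma. \done

{\bf Proof of Theorem \ref{conv}.} (a) By Lemma \ref{scale}, $EL_x(Z_x)-L_x(x)$ is negligible. Lemma \ref{chain} then bounds $|EF(Z_x)-F(x)|$ by $C\omega^*(x)E(1+\xi_x^2)$ plus a negligible term. Under (\ref{omega}) this is $O(w(x))$, which proves (\ref{mean}).

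(b) We rescale and pass to a limit to which a Liouville theorem applies, as in Simon's proof of the Schauder estimates \cite{S}. Assume that (\ref{mean}) holds and (\ref{omega}) fails. On some half-line, the ratio $\rho=\omega/w$ is then unbounded, while $\rho(x)\leq Cx^q$ for some $q>0$. Choose $y_n$ with $\rho(y_n)\to\infty$. Choose $x_n$ at which the bounded function $\rho(x)\min(1,(y_n/x)^q)$ is at least half its supremum. Then $\rho(x_n)\geq\rho(y_n)/2$, so $x_n\to\infty$. Also $\rho(y)\leq2^{q+1}\rho(x_n)$ for $|y-x_n|\leq x_n/2$ and large $n$. Thus
\begin{equation}
\label{pick}
w(x_n)/\omega(x_n)\to0,\qquad\omega^*(x_n)\leq C\omega(x_n).
\end{equation}

Define
$$F_n(t)=\frac{(F-L_{x_n})(x_n+t\sqrt{x_n})}{\omega(x_n)},\quad |t|\leq\sqrt{x_n}/2,$$
and $F_n(t)=0$ otherwise. By Lemma \ref{chain} and (\ref{pick}), $|F_n(t)|\leq C(1+t^2)$. Let $t$ range over a bounded set and put $y=x_n+t\sqrt{x_n}$, which lies in $\Omega$ for large $n$. Then, uniformly in $t$,
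\begin{equation}
\label{approx}
F_n(t)=EF_n\Big(\frac{Z_y-x_n}{\sqrt{x_n}}\Big)+o(1)=EF_n\left(t+\sqrt{y/x_n}\,\xi_y\right)+o(1).
\end{equation}
Indeed, the error from (\ref{mean}) is $O(w(x_n)/\omega(x_n))$. The errors from $EL_{x_n}(Z_y)-L_{x_n}(y)$ and from the event $|Z_y-x_n|>x_n/2$ are negligible. They remain so after division by $\omega(x_n)$, which exceeds $w(x_n)$ for large $n$.

By (\ref{approx}), (\ref{tvZ}) and the moment bounds, $F_n(t_n)-F_n(t_n')\to0$ for all bounded sequences with $t_n-t_n'\to0$. The diagonal argument of Arzel\`a and Ascoli therefore gives a subsequence converging locally uniformly to a continuous function $H$. Passing to the limit in (\ref{approx}), by uniform integrability, we get
$$H(t)=EH(t+\xi),\qquad|H(t)|\leq C(1+t^2).$$

The characteristic function of $\xi$ is smooth, has bounded derivatives, and differs from one away from the origin. The Fourier transform of the tempered distribution $H$ is thus supported at the origin. So $H$ is a polynomial, and its degree is at most two. Since $E\xi=0$ and $E\xi^2>0$, the equation rules out degree two, and $H(t)=a_0+a_1t$.

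On the other hand,
$$\Lambda_n(t)=\frac{\Lambda(x_n+t\sqrt{x_n})-\Lambda(x_n)}{\sqrt{x_n}\,\Lambda'(x_n)}\to t$$
uniformly on $[-1,1]$. Hence $\sup_{|t|\leq1}|F_n(t)-a_0-a_1\Lambda_n(t)|\to0$ along the subsequence. By the definition of $\omega(x_n)$, this supremum is at least one. The contradiction proves (\ref{omega}). \done

\end{document}
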